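\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\title{Order-optimal convergence thresholds for the Perron iteration on
Markovian Binary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how close to critical a Markovian
Binary Tree must be for the Perron iteration to be guaranteed to converge
locally. Consider trees with at most $n$ types, $n$ large, whose mean matrix
is irreducible, with Perron value $1+\eps$ and relative spectral gap at least
$\gamma$. With a symmetric bilinear form and the normalization of Meini and
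Poloni, the threshold for $\eps$ has order $\gamma/n^2$. A new normalization,
at no extra cost, raises it to order $\gamma/n$, and no smooth normalization
or nonnegative bilinear form improves this order. Without symmetrization there
is no positive threshold, already for $n=4$ and any $\gamma<1/2$. We also show
that $\gamma/n$ is the order of the threshold when closeness to criticality is
measured by the largest survival probability.
\end{abstract}

\section{Introduction}
We are concerned with the equation
\begin{equation}\label{qve}
x=a+b(x,x),
\end{equation}
in which the vector $a\in\mathbb R^n$ and the bilinear map
$b:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ are nonnegative, and
$a+b(e,e)=e$ for $e=(1,\dots,1)^T$. Its minimal nonnegative solution $x^*$
collects the extinction probabilities of a Markovian Binary Tree (MBT) with
$n$ types. We assume that the mean matrix $R=b(e,\cdot)+b(\cdot,e)$ is
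irreducible, with spectral radius $1+\eps>1$, and that $x^*>0$.

The functional iterations of \cite{BKT} and Newton's method \cite{HLR} compute
$x^*$, but lose speed as $\eps\to0$; see \cite{ESY} for bounds on the number
of Newton steps. Meini and Poloni \cite{MP} observed that the survival
probability $y^*=e-x^*$ solves
\begin{equation}\label{opt}
y=H_yy,\qquad H_y=R-b(y,\cdot).
\end{equation}
Their \emph{Perron iteration} takes as $y_{k+1}$ a normalized Perron vector of
$H_{y_k}$. They proved that its local convergence factor tends to zero along
every analytic family of MBTs with an irreducible critical limit. They left
open the choice of the bilinear form, which \eqref{qve} does not determine,
and asked whether their normalization can be improved. Bini, Meini and Poloni
\cite{BMP} added a Newton variant and a criterion for the limit to be $y^*$.
On the basis of experiments, they recommended symmetrizing $b$. Sharp local
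rates are known for the analogous iteration on Hermitian matrices \cite{BLL}.
For MBTs, we know of no earlier result that says how close to critical is
close enough.

Here we answer this question in terms of the size $n$ and the relative
spectral gap $\gamma\in(0,1)$ of $R$. Call \emph{threshold} the supremum of
the numbers $\eps_0$ such that the Jacobian of the iteration at $y^*$ has
spectral radius less than one for all MBTs of size at most $n$ with gap at
least $\gamma$ and $\eps\le\eps_0$. For $n$ larger than an absolute constant
we obtain the following orders, uniformly in $\gamma$.
\begin{center}
\begin{tabular}{lll}
bilinear form & normalization & threshold\\
\hline
as given & any smooth one & $0$, if $\gamma<1/2$\\
symmetrized & that of \cite{MP} & $\Theta(\gamma/n^2)$\\
best nonnegative one & that of \cite{MP} & $\Theta(\gamma/n^2)$\\
symmetrized & new, see \eqref{lag} & $\Theta(\gamma/n)$\\
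best nonnegative one & best smooth one & $\Theta(\gamma/n)$
\end{tabular}
\end{center}
The ``best'' choices may be made separately for each MBT, with knowledge of
$y^*$. Thus symmetrization provides a guarantee where there was none, and a
change of normalization gains a factor of order $n$ and no more. These results
concern local convergence, and give no uniform rate. Under the stronger
hypothesis $\norm{y^*}_\infty\le\gamma/(12n)$, we prove that the algorithm of
\cite{MP} converges from $y_0=0$ for every nonnegative form, with an explicit
entrywise error bound. This hypothesis is also optimal up to a constant.

Several earlier ideas enter the proofs. Meyer \cite{Meyer} and Seneta
\cite{Seneta} showed that the eigenvalues of a stochastic matrix control the
sensitivity of its stationary vector, with a loss of a factor $n$. Mehta and
Schulman \cite{MS} studied a similar loss for edge expansion, using matrices
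whose nontrivial eigenvalues all vanish. Our large examples are related to
theirs in spirit, and to the winning streak chain \cite{LP} in construction.
The second factor $n$ comes from a martingale estimate modeled on the
Aldous--Shepp bound for the variance of a phase-type distribution \cite{AS}.

Section~\ref{sec:ass} fixes the setting. Section~\ref{sec:nor} introduces the
new normalization and linearizes the iteration. The convergence guarantees are
proved in Section~\ref{sec:con}, and the matching examples are built in
Section~\ref{sec:ex}. Section~\ref{sec:end} lists some remaining questions.

\section{Assumptions and notation}\label{sec:ass}
Let $n\ge2$ and $b(u,v)_i=\sum_{j,k}b_{ijk}u_jv_k$, where $b_{ijk}\ge0$ is the
probability that type $i$ splits into the ordered pair $(j,k)$. The matrix $R$
is irreducible, with Perron value $\rho=1+\eps>1$, left Perron vector $w$, and
further eigenvalues $\lambda_2,\dots,\lambda_n$. We assume $0<y^*<e$ and write
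\[
H=H_{y^*},\qquad K=b(\cdot,y^*),\qquad \delta=\norm{y^*}_\infty .
\]
Multiplying \eqref{opt} by $w^T$ gives $w^TKy^*=\eps w^Ty^*$. The spectral
radius of a matrix $X$ is denoted by $\rho(X)$.

The MBT has \emph{gap at least} $\gamma$ if $|\lambda_j|\le(1-\gamma)\rho$ for
$j\ge2$. Our guarantees use only Kemeny's constant
$\kappa=\sum_{j\ge2}\rho/(\rho-\lambda_j)$. It is real and satisfies
\begin{equation}\label{kem}
(n-1)/2\le\kappa\le(n-1)/\gamma .
\end{equation}

A bilinear form is \emph{admissible} for an MBT if it has nonnegative entries
and the same quadratic part $b(x,x)$. This is the class considered in
\cite{BMP}. All admissible forms have the same $R$ and $y^*$, and exactly one
of them is symmetric.

To identify $y^*$ in the examples we use \cite[Theorem~2]{BMP}: if $R$ is
irreducible, a solution $x>0$ of \eqref{qve} is minimal exactly when
$I-b(x,\cdot)-b(\cdot,x)$ is an M-matrix. It follows that \emph{any solution
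$0<y<e$ of \eqref{opt} equals $y^*$}. Indeed, $\rho(H_y)=1$ and
$0\le b(x,\cdot)+b(\cdot,x)\le H_y$ for $x=e-y$. The existence of such a
solution also implies $\rho>1$, because $Ry=y+b(y,y)$.

\section{Normalizations of the Perron vector}\label{sec:nor}
A \emph{normalization} is a $C^1$ map $F$, defined near $y^*$, such that
$F(y)$ is a Perron vector of $H_y$ and $F(y^*)=y^*$. Let $J$ be its Jacobian
at $y^*$. We call $F$ \emph{stable} if $\rho(J)<1$; then $y_{k+1}=F(y_k)$
converges locally to $y^*$. We call $F$ \emph{unstable} if $\rho(J)>1$; then
$y^*$ is an unstable fixed point of $F$.

The \emph{original normalization} of \cite{MP} is
\begin{equation}\label{orig}
w^Tb(y_{k+1},y_{k+1})=\eps\,w^Ty_{k+1}.
\end{equation}
We introduce the \emph{lagged normalization}, defined for $y_k>0$ by
\begin{equation}\label{lag}
w^Tb(y_k,y_{k+1})=\eps\,w^Ty_k .
\end{equation}
It requires no new evaluation of $b$, since $b(y_k,\cdot)$ is formed together
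with $H_{y_k}$.

Let $\lambda(y)=\rho(H_y)$. Differentiating $H_yF(y)=\lambda(y)F(y)$ at $y^*$
in the direction $z$ gives, for every normalization,
\begin{equation}\label{lin}
(I-H)Jz+(\lambda'z)\,y^*=-Kz .
\end{equation}
For \eqref{orig} we have in addition
\begin{equation}\label{sig}
\sigma^TJz=0,\qquad \sigma^T=w^T\bigl(b(y^*,\cdot)+K-\eps I\bigr).
\end{equation}
The linear system \eqref{lin}--\eqref{sig} for $(Jz,\lambda'z)$ is
nonsingular, since $1$ is a simple eigenvalue of $H$ and
$\sigma^Ty^*=\eps w^Ty^*\ne0$.

A normalization acts as a scalar feedback, and some eigenvalues may be beyond
its reach. The next statement is the Hautus test \cite{Hautus} in our setting.

\begin{theorem}\label{th:obs}
If $\ell\ne0$ satisfies $\ell^Ty^*=0$ and $\ell^T(\mu(I-H)+K)=0$, then $\mu$
is an eigenvalue of $J$ for every normalization.
\end{theorem}
\begin{proof}
Set $\xi^T=\ell^T(I-H)$. By \eqref{lin}, $\xi^TJ=-\ell^TK=\mu\xi^T$. If $\xi$
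were zero, $\ell$ would be a multiple of the left Perron vector of $H$, which
is not orthogonal to $y^*$.
\end{proof}

Suppose now that $b$ is symmetric, so that $H=R-K$. Let $Jz=\mu z$ with
$z\ne0$, $\mu\ne0$, and put $s=1+1/\mu$. Then \eqref{lin} becomes
\begin{equation}\label{eig}
(I-R+sK)z=c\,y^*
\end{equation}
for a scalar $c$. Differentiating \eqref{orig} gives $2w^TKz=\eps w^Tz$, while
\eqref{lag} gives $s\,w^TKz=(s-1)\eps w^Tz$. Multiplying \eqref{eig} by $w^T$,
we obtain
\begin{equation}\label{cc}
c\,w^Ty^*=-\vartheta\,(1-s/2)\,\eps\,w^Tz,
\end{equation}
with $\vartheta=1$ for the original normalization and $\vartheta=2$ for the
lagged one.

\section{Convergence analysis}\label{sec:con}
We first treat small survival probabilities, where a perturbation argument is
enough. The remaining subsections impose no smallness condition on $y^*$.

\subsection{Convergence from the null vector}
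\begin{theorem}\label{th:glob}
If $\delta\kappa\le1/12$, then for every admissible form the iteration with
normalization \eqref{orig} and $y_0=0$ is well defined, and entrywise
\[
|y_k-y^*|\le(4\delta\kappa)^k\,y^*,\qquad k\ge0 .
\]
\end{theorem}
\begin{proof}
The iterate $y_1$ is a Perron vector of $R$. Put $D=\diag(y_1)$ and
\[
P=D^{-1}RD/\rho,\qquad \beta(u,v)=D^{-1}b(Du,Dv)/\rho .
\]
The matrix $P$ is stochastic; let $\pi$ be its stationary vector. We have
$\pi^T\beta(e,e)=\eps/\rho$ and
\begin{equation}\label{dom}
\beta(u,v)+\beta(v,u)\le\norm{Du}_\infty Pv\qquad(u,v\ge0).
\end{equation}
Write $\osc p=\max p-\min p$. Seneta's inequality \cite{Seneta} is
$\osc p\le\kappa\osc g$ for $g=(I-P)p$. It follows from
$p_i=\mathrm{const}-\sum_j\pi_jm_{ij}g_j$ and $\sum_j\pi_jm_{ij}=\kappa$,
where $m_{ij}$ are the mean hitting times of $P$.

The positive vectors satisfying \eqref{orig} are the vectors $D\Phi(p)$, where
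$p>0$, $\pi^Tp=1$ and
\[
\Phi(p)=\alpha(p)p,\qquad \alpha(p)=\pi^T\beta(e,e)/\pi^T\beta(p,p).
\]
Since $(\max p)^{-2}\le\alpha(p)\le(\min p)^{-2}$ and $\min p\le1\le\max p$,
the entries of $\Phi(p)$ lie between $1-2\osc p$ and $(1-\osc p)^{-2}$
whenever $\osc p<1$. One step of the iteration maps $p$ to $p'$, where
\begin{equation}\label{step}
(I-P)p'=\omega p'-\beta(u,p'),\qquad u=\Phi(p),\quad\omega=\pi^T\beta(u,p').
\end{equation}

Let $y^*=Du^*$ with $u^*=\Phi(p^*)$. By \eqref{dom},
$\beta(u^*,p^*)\le(\delta/2)Pp^*$. Thus \eqref{step} gives
$\osc p^*\le(\delta\kappa/2)(1+2\osc p^*)$, and hence
$\osc p^*\le\frac6{11}\delta\kappa\le\frac1{22}$. It follows that
$u^*\ge\frac{10}{11}e$ and
\[
\theta:=\kappa\norm{y_1}_\infty/2\le0.55\,\delta\kappa<1/20 .
\]

Let $\mathcal S=\{p:\pi^Tp=1,\ \osc p\le0.08\}$. For $p\in\mathcal S$ we have
$\alpha(p)\le1.2$ and $u\le1.2e$. Since $\delta\le1/6$, this gives $Du<e$, so
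$p'$ is defined. By \eqref{dom}, $\kappa\omega\le2.4\theta$. Therefore
$\osc p'\le2.4\theta\osc p'+1.2\theta(1+\osc p')$, which implies
$p'\in\mathcal S$.

Let $\norm{x}$ be the length of the smallest interval containing $0$ and all
entries of $x$. This norm equals $\osc x$ if $\pi^Tx=0$, and
$\norm{Nx}\le\norm{Ne}_\infty\norm{x}$ for $N\ge0$. Take
$p,\tilde p\in\mathcal S$, and put $d=p-\tilde p$, $d'=p'-\tilde p'$. Then
$|\alpha(p)-\alpha(\tilde p)|\le1.2^2\cdot2.16\norm{d}$, so
$\norm{u-\tilde u}\le4.6\norm{d}$. Subtracting the two equations \eqref{step}
yields
\[
(I-P)d'=\omega d'+(\pi^Tg)\tilde p'-g,\qquad
g=\beta(u,d')+\beta(u-\tilde u,\tilde p').
\]
Here $\kappa\norm{g}\le\theta(1.2\norm{d'}+5\norm{d})$. Consequently
\[
\norm{d'}\le2.4\theta\norm{d'}+1.08\,\theta\,(1.2\norm{d'}+5\norm{d}),
\]
and $\norm{d'}\le7\theta\norm{d}\le4\delta\kappa\norm{d}$. Both $p_1=e$ and
$p^*$ lie in $\mathcal S$. The entrywise relative error at step $k\ge1$ is
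therefore at most
$1.1\cdot4.6\cdot\frac6{11}\delta\kappa\,(4\delta\kappa)^{k-1}
\le(4\delta\kappa)^k$.
\end{proof}

\subsection{Reduction to a scalar equation}
For the rest of this section $b$ is symmetric and $\eps\kappa\le1/200$. We
write $X^\circ$ for the matrix $X$ with its first column replaced by zeros.
We begin by showing that the removal of one suitable type makes the process
subcritical.

\begin{theorem}\label{th:ref}
The types can be numbered so that $\rho(R^\circ)<1$ and
$\tau:=\tr(I-R^\circ)^{-1}<5\kappa$.
\end{theorem}
\begin{proof}
Let $R_j$ be $R$ without row and column $j$, and let $\chi$, $\chi_j$ be the
characteristic polynomials of $R$, $R_j$. We have $\chi'=\sum_j\chi_j$,
$\chi_j(\rho)>0$ and $\chi''(\rho)/\chi'(\rho)=2\kappa/\rho$. So for some $j$,
say $j=1$, the function
\[
t(x)=\chi_1'(x)/\chi_1(x)=\tr\Gamma,\qquad\Gamma=(xI-R_1)^{-1},\quad
x>\rho(R_1),
\]
satisfies $t(\rho)\le2\kappa$. The inverse of a nonsingular M-matrix has
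positive principal minors, so $-t'=\sum_{i,l}\Gamma_{il}\Gamma_{li}\le t^2$.
Thus $(1/t)'\le1$, and $1/t\to0$ as $x\downarrow\rho(R_1)$. We conclude that
$\rho-\rho(R_1)\ge1/(2\kappa)>\eps$ and $1/t(1)\ge1/(2\kappa)-\eps$. Finally,
$\tau=1+t(1)$ and $1\le2\kappa$.
\end{proof}

Put $\zeta=1-s/2$. The condition $|\mu|\ge1$ places $\zeta$ in the disc
\[
\Omega=\{\zeta\in\mathbb C:|\zeta|^2\le\re\zeta\}.
\]
Moreover $R-sK=A(\zeta):=A_0+\zeta A_1$, where $A_0=2b(x^*,\cdot)$ and
$A_1=2K$ are nonnegative. Scale $w$ so that $w_1=1$, let $\hat y=y^*/y_1^*$,
and define
\begin{gather*}
G(\zeta)=(I-A(\zeta)^\circ)^{-1},\qquad h(\zeta)=G(\zeta)A(\zeta)e_1,\\
f=e_1^Th,\qquad U=w^Th,\qquad Y=e_1^TG\hat y,\qquad V=w^TG\hat y .
\end{gather*}
These are power series in $\zeta$ with nonnegative coefficients and radius of
convergence greater than one. The coefficient of $\zeta^m$ in a scalar series
$f$ is written $f_m$. Since $A(1/2)=H$ and $A(1)=R$,
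\[
\hat y=h(1/2),\qquad f(1/2)=1,\qquad w^T=e_1^T(I-R^\circ/\rho)^{-1}.
\]

The equation $(I-A(\zeta))z=c\hat y$ is equivalent to $z=z_1h+cG\hat y$, whose
first entry reads $z_1(1-f)=cY$. One solution is
\[
z(\zeta)=Yh+(1-f)G\hat y,\qquad c=1-f .
\]
Every solution is a multiple of this one, unless $Y=1-f=0$, in which case
$z(\zeta)=0$. Define
\[
Q=\frac{\eps\,w^Tz(\zeta)}{w^T\hat y}=\frac{\eps\,(UY+(1-f)V)}{w^T\hat y},
\qquad D_\vartheta=1-f+\vartheta\zeta Q .
\]
Multiplying the equation for $z(\zeta)$ by $w^T$ gives
$Q=f-1+(1-\zeta)\,2w^TKz(\zeta)/w^T\hat y$. Therefore
\[
Q(1)=\varphi:=f(1)-1,\qquad
\frac{D_1(\zeta)}{1-\zeta}=\frac{w^T(2K-\eps I)z(\zeta)}{w^T\hat y}.
\]
Compare this with the conditions that follow \eqref{eig}. An eigenvalue with
$|\mu|\ge1$ produces a zero in $\Omega$ of the analytic function
$D_1/(1-\zeta)$ for the original normalization, and of $D_2$ for the lagged
one. This is also true in the exceptional case $Y=1-f=0$, where both functions
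vanish. It remains to exclude such zeros.

\subsection{Estimates along an excursion}
Let $\bar h$ be the positive vector $h(1)$ with its first entry replaced by
$1$, so that $h(1)=R\bar h$. Consider the Markov chain $X_t$ with transition
probabilities $P_{ij}=R_{ij}\bar h_j/h_i(1)$. Mark each step $i\to j$
independently with probability $(A_1)_{ij}/R_{ij}$. Start from $X_0=1$, and
let $T$ be the first positive time at which the chain is in state $1$. Let
$M_t$ be the number of marks in the first $t$ steps, and $M=M_T$. Expanding
the inverses into sums over paths gives
\begin{equation}\label{paths}
\begin{aligned}
f(\zeta)&=f(1)\,\E\,\zeta^M,\\
U(\zeta)&=f(1)\,\E\sum_{0\le t<T}\rho^{-t}\zeta^{M-M_t},\\
Y(\zeta)&=f(1)\,\E\sum_{0\le t<T}\zeta^{M_t}2^{M_t-M},\\
V(\zeta)&=f(1)\,\E\sum_{0\le t\le t'<T}\rho^{-t}\zeta^{M_{t'}-M_t}2^{M_{t'}-M}.
\end{aligned}
\end{equation}
Put $L=f(1)\E T$, so that $U(1),Y(1)\le L$. From
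$U(1)=w^TR\bar h=\rho(U(1)-\varphi)$ we get $0<\varphi\le\eps L$. From
$f(1/2)=1$ we get
\begin{equation}\label{phi}
\varphi=\sum_{m\ge1}(1-2^{-m})f_m,\qquad\sum_{m\ge1}f_m\le2\varphi,\qquad
0<1-f_0=\sum_{m\ge1}2^{-m}f_m\le\varphi .
\end{equation}

\begin{theorem}\label{th:coef}
Let $\Psi$ be a bounded nondecreasing function on the nonnegative integers,
with $\Psi(0)=0$ and $\Psi(m+m')\le2\Psi(m)+2\Psi(m')$. Then
\[
\sum_{m\ge1}\max(Q_m,0)\,\Psi(m)\le5\eps\tau\sum_{m\ge1}f_m\Psi(m).
\]
\end{theorem}
\begin{proof}
The matrix $(I-P^\circ)^{-1}$ has trace $\tau$ and first column $e_1$, and
each of its columns is largest on the diagonal. Its row sums are the
expectations of $T$ from the various initial states. Hence $\E T\le\tau$, and
the expectation is at most $\tau-1$ from any state other than $1$. Applying
the strong Markov property at the $l$th mark, we obtain
\begin{equation}\label{time}
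\E\sum_{0\le t\le T}\Psi(M_t)\le\tau\,\E\Psi(M)
\end{equation}
for $\Psi=\mathbf 1_{[l,\infty)}$, $l\ge1$, and any initial state. By
linearity \eqref{time} holds for the given $\Psi$.

The reversed excursion is an excursion of the time-reversed chain, for which
the trace $\tau$ is the same. So \eqref{time}, for $X_0=1$, also holds with
$M-M_t$ in place of $M_t$. Conditioning at time $t$ and using both versions,
\[
\E\sum_{t\le t'<T}\Psi(M_{t'}-M_t)\le\tau\,\E\sum_{t<T}\Psi(M-M_t)
\le\tau^2\,\E\Psi(M).
\]
Write $\langle g\rangle=\sum_mg_m\Psi(m)$ for a series $g$. By \eqref{paths},
$\langle U\rangle,\langle Y\rangle\le\tau\langle f\rangle$ and
$\langle V\rangle\le\tau^2\langle f\rangle$. Hence
\[
\langle UY+\varphi V\rangle\le2\langle U\rangle Y(1)+2U(1)\langle Y\rangle
+\varphi\langle V\rangle\le(4+\eps\tau)\tau L\langle f\rangle .
\]
Next, $\rho^{-t}2^{M_t-M}\ge1-\eps t-\mathbf 1_{M>M_t}$ and
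$\E\sum_{t<T}t=\E\sum_{t<T}(T-1-t)\le\tau\E T$. Thus
\[
w^T\hat y=U(1/2)\ge L-\eps\tau L-\tau\sum_{m\ge1}f_m\ge(1-3\eps\tau)L .
\]
By \eqref{phi}, the coefficients of $Q$ are at most those of
$\eps(UY+\varphi V)/w^T\hat y$. The claim follows, since $\eps\tau<1/40$.
\end{proof}

Fix $\zeta\in\Omega$ and put $\psi(m)=1-\re\zeta^m$. The identity
\begin{equation}\label{psi}
2\psi(m)=|1-\zeta^m|^2+1-|\zeta|^{2m}
\end{equation}
shows that $\psi(m+m')\le2\psi(m)+2\psi(m')$. However, $\psi$ need not be
monotone, since $\zeta^m$ may wind around the origin and come back near $1$.
Passing to its running maximum costs a factor of order $n$.

\begin{theorem}\label{th:max}
The function $\Psi(m)=\max_{l\le m}\psi(l)$ satisfies the hypotheses of
Theorem~\ref{th:coef}, and $\E\Psi(M)\le9n\,\E\psi(M)$.
\end{theorem}
\begin{proof}
The first assertion follows from the inequality for $\psi$. Let $\E_t$ denote
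conditional expectation given the first $t$ steps and their marks. Put
$g_t=\E_t\zeta^{M-M_t}$ and $Z_t=\zeta^{M_t}g_t$ for $t\le T$. Then $Z_t$,
stopped at $T$, is a bounded martingale, and
$|1-\zeta^{M_t}|\le|1-Z_t|+|1-g_t|$. By \eqref{psi},
\begin{equation}\label{three}
\Psi(M)=\max_{t\le T}\psi(M_t)\le\psi(M)+\max_{t\le T}|1-Z_t|^2
+\max_{t\le T}|1-g_t|^2 .
\end{equation}
Doob's inequality bounds the mean of the middle term by
$4\E|1-\zeta^M|^2\le8\E\psi(M)$.

For $t<T$ the value $g_t$ depends only on $X_t$, and $g_T=1$. Regard the
endpoint of the excursion as an additional state, and erase the loops of the
path from time $t$ to time $T$. At most $n$ steps remain, so the
Cauchy--Schwarz inequality gives
\[
\max_{t\le T}|1-g_t|^2\le n\sum_{t<T}|g_{t+1}-g_t|^2 .
\]
Let $\omega=\zeta^{M_{t+1}-M_t}\in\{1,\zeta\}$. Then $g_t=\E_t\,\omega g_{t+1}$,
and $1-|\omega|^2\ge|1-\omega|^2$ because $\zeta\in\Omega$. On the event $t<T$
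we therefore have
\[
\E_t|g_{t+1}|^2-|g_t|^2
=\E_t\bigl[(1-|\omega|^2)|g_{t+1}|^2+|\omega g_{t+1}-g_t|^2\bigr]
\ge\tfrac12\E_t|g_{t+1}-g_t|^2 .
\]
Summing over $t$ bounds the mean of the last term of \eqref{three} by
\[
2n(1-|g_0|^2)\le4n(1-\re g_0)=4n\,\E\psi(M).
\]
Finally, $1+8+4n\le9n$.
\end{proof}

\subsection{Local convergence for symmetric forms}
\begin{theorem}\label{th:loc}
Let $b$ be symmetric.
\begin{enumerate}
\item The lagged normalization is stable if $\eps\kappa\le1/200$.
\item The original normalization is stable if $n\eps\kappa\le1/2500$.
\end{enumerate}
For gap at least $\gamma$, these conditions hold if $\eps\le\gamma/(200n)$ and
$\eps\le\gamma/(2500n^2)$, respectively.
\end{theorem}
\begin{proof}
Let $\zeta\in\Omega$ and $q=\re\zeta\in[0,1]$. From $Q(1)=\varphi$ and
\eqref{phi} we get
\begin{equation}\label{re}
\re D_\vartheta(\zeta)=\sum_{m\ge1}f_mp_m+(\vartheta-1)\varphi q
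-\vartheta\sum_{m\ge1}Q_mr_m,
\end{equation}
where
\[
p_m=\psi(m)-(1-2^{-m})(1-q),\qquad r_m=\re(\zeta-\zeta^{m+1}).
\]
Since $|\zeta|^m\le q$ for $m\ge2$, for all $m\ge1$ we have $\psi(m)\ge1-q$
and $0\le r_m\le2q$. In particular $p_m\ge2^{-m}(1-q)$, so
\begin{equation}\label{main}
\sum_{m\ge1}f_mp_m\ge(1-f_0)(1-q).
\end{equation}

For the first claim, apply Theorem~\ref{th:coef} with
$\Psi=\mathbf 1_{[1,\infty)}$. It gives $\sum Q_mr_m\le20\eps\tau\varphi q$,
and therefore
\[
\re D_2(\zeta)\ge(1-f_0)(1-q)+(1-40\eps\tau)\varphi q>0 .
\]

For the second claim we need the finer bounds
\begin{equation}\label{fine}
p_m\ge\tfrac14q\psi(m),\qquad r_m\le\tfrac52q\psi(m).
\end{equation}
For $m\le2$ the first follows from $\psi(m)\ge1-q$. For $m\ge3$ we have
$\psi(m)\ge1-q^{3/2}\ge(1-q)(1+q/2)$, so $p_m\ge q\psi(m)/(2+q)$. For the
second, write $r_m=q\psi(m)+\im\zeta\,\im\zeta^m$. Here
$(\im\zeta)^2\le q-q^2\le q\psi(m)$. If $\alpha$ is the argument of $\zeta^m$,
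then $\psi(m)\ge\min(1,1-\cos\alpha)\ge\frac12\sin^2\alpha$, so
$(\im\zeta^m)^2\le q\sin^2\alpha\le2q\psi(m)$. Hence
$r_m\le(1+\sqrt2)q\psi(m)$, which proves \eqref{fine}.

Now \eqref{fine} and Theorems~\ref{th:coef} and~\ref{th:max} give
\[
\sum_{m\ge1}Q_mr_m\le\tfrac52q\cdot5\eps\tau\cdot9n\sum_{m\ge1}f_m\psi(m)
\le450\,n\eps\tau\sum_{m\ge1}f_mp_m .
\]
Since $n\eps\tau<1/500$, relations \eqref{re} and \eqref{main} yield
$\re D_1(\zeta)\ge(1-f_0)(1-q)/10$. Thus $D_1/(1-\zeta)$ has no zero in
$\Omega\setminus\{1\}$. Letting $\zeta\uparrow1$ along the real axis shows
that its value at $1$ is at least $(1-f_0)/10$. The last sentence of the
theorem follows from \eqref{kem}.
\end{proof}

The lagged normalization keeps the limiting property proved in \cite{MP}:
$\rho(J)\to0$ when symmetric forms tend to a critical one with irreducible
mean matrix. In that limit $y^*\to0$, and its direction tends to the right
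Perron vector $r>0$ of the limiting mean matrix. Suppose that an eigenvalue
stays away from $0$ along a subsequence, so that $s$ is bounded. By
\eqref{eig} and \eqref{cc}, its eigenvector can be scaled so that $z\to r$.
The nonnegative vector $k^T=w^TK/\eps$ satisfies $k^Ty^*=w^Ty^*$. Hence it is
bounded and $k^Tz-w^Tz\to0$. This contradicts $s\,k^Tz=(s-1)w^Tz$.

\section{Optimality of the thresholds}\label{sec:ex}
We show that neither the symmetry assumption nor the orders in
Theorems~\ref{th:glob} and~\ref{th:loc} can be relaxed. Below, $C$ and $n_0$
are absolute constants, and all $O(\cdot)$ terms are uniform in $\gamma$.
Auxiliary symbols are local to each proof.

\subsection{A nonsymmetric form}
\begin{theorem}\label{th:nonsym}
For every $\gamma\in(0,1/2)$ there are MBTs of size $4$, with gap at least
$\gamma$ and arbitrarily small $\eps$, having an admissible form for which
every normalization is unstable.
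\end{theorem}
\begin{proof}
Choose $1/2<\beta<1-\gamma$ and $(1-\beta)/\beta<t<1$, and put
$u=\beta t/(1-\beta+\beta t)$. On the types $0,1,2,3$, for small $\eta>0$, let
the nonzero coefficients be
\[
b_{110}=b_{220}=\beta,\qquad b_{003}=\frac{t}{t+\eta-t\eta},\qquad
b_{312}=\frac{\eta}{u(2-u)},
\]
and let $a=e-b(e,e)\ge0$. The matrix $R$ is irreducible, and substitution in
\eqref{opt} shows that $y^*=(t,u,u,\eta)^T$. As $\eta\to0$, the eigenvalues of
$R$ tend to $1,\beta,\beta,0$. The vector $\ell=e_1-e_2$ satisfies
$\ell^Ty^*=0$, $\ell^TH=\beta\ell^T$ and $\ell^TK=\beta t\,\ell^T$.
Theorem~\ref{th:obs} gives the eigenvalue $-\beta t/(1-\beta)<-1$.
\end{proof}

For small $\eta$, symmetrization makes both \eqref{orig} and \eqref{lag}
stable on this example, by Theorem~\ref{th:loc}. The example also shows that
the irreducibility of the critical limit in \cite{MP} cannot be weakened to
simplicity of its Perron value.

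\subsection{The original normalization}
The next example contains a long cycle along which an eigenvector of $J$ makes
one full turn in the complex plane. This is the situation that costs a factor
$n$ in Theorem~\ref{th:max}. Shorter cycles are added to secure the gap.

\begin{theorem}\label{th:orig}
For all $n\ge n_0$ and $\gamma\in(0,1)$ there is an MBT of size at most $n$,
with gap at least $\gamma$ and $\eps\le C\gamma/n^2$, for which the original
normalization is unstable with every admissible form.
\end{theorem}
\begin{proof}
Let $m=\lfloor(n-1)/2\rfloor$ and $\beta=80/m^2$. We construct matrices
$\hat R,\hat K$ for which \eqref{eig}--\eqref{cc} has a solution with
$|s-1|<1$, and then realize them as a limit of MBTs.

\emph{The matrices.} On the indices $0,\dots,2m-1$, let $W$ have the nonzero
entries
\[
W_{00}=1,\qquad W_{j,j-1}=1\ \ (j\ge1),\qquad W_{0m}=\beta,\qquad
W_{mj}=\beta\ \ (j\ge m).
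\]
This matrix is irreducible. Expansion over disjoint cycles gives
\[
\det(I-xW)=(1-x)\bigl(1-\beta(x+\dots+x^m)\bigr)-\beta x^{m+1}=1-(1+\beta)x .
\]
So $\hat R=(1-\gamma)I+\gamma W$ has Perron value $1+\hat\eps$ with
$\hat\eps=\gamma\beta$, and its other eigenvalues equal $1-\gamma$. Its left
Perron vector with $w_0=1$ satisfies
\[
w_j=\beta(1+\beta)^{j-1}=\beta+O(m^{-3})\quad(1\le j\le m),\qquad
w_j\le m\beta w_m=O(m^{-3})\quad(j>m).
\]
Define
\[
y_j=\Bigl(\frac{3\gamma}{1+3\gamma}\Bigr)^j\quad(j<m),\qquad
y_j=\frac{y_{m-1}}{1-m\beta}\quad(j\ge m).
\]
Let $\hat K=\diag(k)\hat R$, where $k_0=\hat\eps y_m/(1+\hat\eps y_m)$,
$k_j=1/4$ for $0<j<m$, and $k_j=0$ for $j\ge m$. Then $(\hat R-\hat K)y=y$,
$y_m=O((3/4)^m)$ and $w^Ty=1+O(m^{-2})$.

\emph{The eigenvector.} Let $\xi$ range over the disc $|\xi-\xi_0|\le1$, where
$\xi_0=80+4\pi\mathrm i\gamma$, and set
\[
x=\exp\Bigl(-\frac{2\pi\mathrm i+\xi/m}{m-1}\Bigr),\qquad v=\frac1x-1,\qquad
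s=\frac{4\gamma v}{1+\gamma v}=\frac{8\pi\mathrm i\gamma}{m}+O(m^{-2}).
\]
We solve $(I-\hat R+s\hat K)z=\hat\eps\,c\,y$ for $z$ and $c$. Rows
$1,\dots,m-1$ are satisfied by
\[
z_j=x^j+\frac{3\hat\eps c}{s-1}\,y_j,\qquad0\le j<m .
\]
The rows $j>m$ read $z_j=z_{j-1}+\beta cy_m$. Row $m$ then gives
\[
(1-m\beta)z_m=z_{m-1}+\beta cy_m\bigl(1+\beta m(m-1)/2\bigr).
\]
Row $0$ reads $c=sk_0z_0/\hat\eps-(1-sk_0)z_m$. This is a linear equation for
$c$ with coefficient $1+O((3/4)^m)$. Since $x^{m-1}=e^{-\xi/m}$, its solution
is analytic in $\xi$ and satisfies
\[
-c=\frac{e^{-\xi/m}}{1-80/m}+O((3/4)^m)=1+\frac{80-\xi}{m}+O(m^{-2}).
\]
All entries of $z$ are $O(1)$, and
$\sum_{j=1}^{m-1}x^j=(1-x^{m-1})/v=O(1)$. Hence $w^Tz=1+O(m^{-2})$, and
\[
c\,w^Ty+(1-s/2)\,w^Tz=\frac{\xi-\xi_0}{m}+O(m^{-2}).
\]
For large $m$, Rouch\'e's theorem gives a point $\xi$ of the disc at which the
left-hand side vanishes. Multiplying the equation for $z$ by $w^T$ and using
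$s\ne0$, we then get $2w^T\hat Kz=\hat\eps w^Tz$. Moreover, $\re\xi\ge79$
implies
\[
\re\frac1v=\frac{\re\xi}{4\pi^2}-\frac12+O(1/m)>1,\qquad
\re\frac1s=\frac14+\frac1{4\gamma}\re\frac1v>\frac12 .
\]
Thus $|s-1|<1$, and $\mu=1/(s-1)$ has modulus greater than one.

\emph{The tree.} After a diagonal similarity we may assume $y=e/2$. Then
$(\hat Re)_i=1/(1-k_i)$. Add a type $\partial$, and let $\eta\ge0$ be small.
Type $i$ splits into $(j,j)$ with probability $2k_i\hat R_{ij}$, and into the
unordered pair $\{j,\partial\}$ with probability
$(1-4k_i)\hat R_{ij}/(1+\eta)$. Type $\partial$ splits into $(0,0)$ with
probability $4\eta/3$. The splitting probabilities of type $i$ sum to at most
$(1-2k_i)/(1-k_i)\le1$. The vector $(1/2,\dots,1/2,\eta)^T$ solves
\eqref{opt}. For $\eta>0$ the matrix $R$ is irreducible, so this vector is
$y^*$. We keep the notation $y^*$ for it when $\eta=0$.

An admissible form divides the probability of each pair $\{j,\partial\}$
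between its two orderings. The proportions range over a compact set. At
$\eta=0$, for every choice of proportions, the matrices $R$, $K$ and
$b(y^*,\cdot)$ have last row zero, and leading blocks $\hat R$, $\hat K$ and
$\hat K$. So $1+\hat\eps$ is a simple eigenvalue of $R$, $1$ is a simple
eigenvalue of $H$, and $\sigma^Ty^*\ne0$. The system \eqref{lin}--\eqref{sig}
is therefore still nonsingular. It defines a matrix $J$ that depends
continuously on $\eta\ge0$ and on the proportions. At $\eta=0$ the vector
$(z^T,0)^T$ is an eigenvector of $J$ with eigenvalue $\mu$.

By compactness, for sufficiently small $\eta>0$ we have $\rho(J)>1$ for all
admissible forms at once. The eigenvalues of $R$ tend to $1+\hat\eps$,
$1-\gamma$ and $0$, so we may also require gap at least $\gamma$ and
$\eps\le2\hat\eps$.
\end{proof}

The unstable eigenvalue found here is close to $-1$. For large $n$, the lagged
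normalization with the symmetric form is stable on the same MBT, by
Theorem~\ref{th:loc}.

\subsection{Arbitrary normalizations}
The last example combines a large gap with an eigenvalue that no normalization
can move. It consists of two long branches leading to a common root, closed up
by a rank-one term. Three parameters in that term are tuned to meet the
conditions of Theorem~\ref{th:obs} exactly.

\begin{theorem}\label{th:all}
For all $n\ge n_0$ and $\gamma\in(0,1)$ there is an MBT of size at most $n$,
with gap at least $\gamma$ and $\max(\eps,\delta)\le C\gamma/n$, which has
only one admissible form, and for which $-2$ is an eigenvalue of $J$ for every
normalization.
\end{theorem}
\begin{proof}
Let $m=\lfloor(n-1)/2\rfloor$. The types are $0$ and $(\pm,i)$ for
$1\le i\le m$; we identify $(\pm,0)$ with $0$. Let $S$ be the stochastic
matrix that fixes $0$, and moves $(\pm,i)$ to $(\pm,i-1)$ with probability
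$\gamma$, leaving it in place otherwise. Let $V$ be diagonal, with entry $0$
at type $0$ and $\pm1$ at $(\pm,i)$. For a constant $L$ to be chosen, put
$h=L/m$ and
\begin{gather*}
Z_0=I+\gamma h(V-I),\qquad Z_1=I+\gamma h(I+V/2),\\
p=\gamma h(I-SZ_0)^{-1}e,\qquad q=\gamma h(I-SZ_1)^{-1}e,\qquad
r=\gamma h(I-SZ_1)^{-1}p .
\end{gather*}
For small $h$ the triangular matrices inverted here are nonsingular, and
$p>0$. We claim that there is a vector $\nu$, positive at the three types
$0$, $(+,m)$, $(-,m)$ and zero elsewhere, with $\nu^Te=O(1)$ and
\begin{equation}\label{nu}
\nu^TZ_0p=1,\qquad\nu^TZ_1q=1,\qquad\nu^TZ_1r=0 .
\end{equation}

At type $0$ we have $(p,q,r)=(1,-1,-1)$. Along a branch, each of the three
vectors obeys a recurrence
\[
(1-(1-\gamma)h\alpha)\,x_i=(1+\gamma h\alpha)\,x_{i-1}+hg_i,
\]
up to an $O(h)$ change in the first step. Here $(\alpha,g)=(\pm1-1,e)$ for
$p$, $(\alpha,g)=(1\pm\frac12,e)$ for $q$, and $(\alpha,g)=(1\pm\frac12,p)$
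for $r$. This is a first-order scheme for $x'=\alpha x+g$ on $[0,L]$. For
fixed $L$ and $m\to\infty$, the values at $(\pm,m)$ thus converge, uniformly
in $\gamma$, to
\[
\begin{array}{c|cc}
 & + & -\\ \hline
p & 1+L & \frac12+\frac12e^{-2L}\\[2pt]
q & -\frac23-\frac13e^{3L/2} & -2+e^{L/2}\\[2pt]
r & -\frac{10}9-\frac23L+\frac19e^{3L/2} & -1-\frac15e^{-2L}+\frac15e^{L/2}
\end{array}
\]
Regard \eqref{nu} as a linear system for
$(\nu_0,\ e^{3L/2}\nu_{(+,m)},\ e^{L/2}\nu_{(-,m)})$. As $m\to\infty$ and then
$L\to\infty$, its matrix tends to
\[
\begin{pmatrix}1&0&0\\-1&-1/3&1\\-1&1/9&1/5\end{pmatrix}.
\]
This matrix is nonsingular, and the limiting solution $(1,27/8,25/8)$ is
positive. Fixing a large $L$ and then a large $n_0$ proves the claim.

Set $W=S+\gamma h\,e\nu^T$. This matrix is nonnegative and irreducible. Since
$Se=e$, the rank-one term changes only the eigenvalue $1$ of $S$
\cite{Brauer}. So $W$ has Perron value $1+\gamma h\nu^Te$, and its other
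eigenvalues equal $1-\gamma$. Let $\ell^T=\nu^TZ_1(I-SZ_1)^{-1}$. Equations
\eqref{nu} give $\gamma h\,\ell^Te=1$ and
\begin{equation}\label{lp}
WZ_0p=p,\qquad\ell^TWZ_1=\ell^T,\qquad\ell^Tp=0 .
\end{equation}

Put $c=1+3\gamma h$ and $D=\gamma h(4I-V)/c$, so that $Z_0=c(I-D)$ and
$Z_1=c(I-D/2)$. Define
\[
y=2De,\qquad\Delta=\diag(y_i/p_i),\qquad R=c\,\Delta W\Delta^{-1},\qquad
b_{ijj}=R_{ij}/2,
\]
and $b_{ijk}=0$ for $j\ne k$. No other nonnegative form has the same quadratic
part. The mean matrix of $b$ is $R$, and $b(y,\cdot)=b(\cdot,y)=RD$. By
\eqref{lp}, $R(I-D)y=y$. The ratio of any two entries of $y$ is at most $5/3$,
so
\[
(Re)_i\le\frac{y_i}{\min_j(1-D_{jj})y_j}\le\frac{5}{3(1-5h)}<2
\]
for $h<1/30$. Hence $a=e-b(e,e)$ is positive, and we have an MBT with $y^*=y$.
Its gap is at least $\gamma$. Also $\delta\le10\gamma h$ and
$\eps=c(1+\gamma h\nu^Te)-1=O(\gamma/n)$.

Finally, $H+K/2=\Delta WZ_1\Delta^{-1}$. By \eqref{lp}, the nonzero vector
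$\tilde\ell=\Delta^{-1}\ell$ satisfies $\tilde\ell^Ty^*=0$ and
$\tilde\ell^T(-2(I-H)+K)=0$. Theorem~\ref{th:obs} completes the proof.
\end{proof}

\section{Conclusions and open issues}\label{sec:end}
Theorems~\ref{th:loc}--\ref{th:all} establish the table in the introduction.
In terms of the worst-case range of local convergence, they settle the choice
of the bilinear form and of the normalization up to a constant: one should
symmetrize $b$ and use \eqref{lag}. When closeness to criticality is measured
by $\norm{y^*}_\infty$, Theorems~\ref{th:glob} and~\ref{th:all} show that the
algorithm of \cite{MP} already attains the best order.

We have not optimized the constants, and their exact values are open.
Theorem~\ref{th:loc} estimates neither the basin of attraction nor the
distance of $\rho(J)$ from one. A starting procedure and a rate under the sole
assumption that $\eps\kappa$ is small would be useful, as would a numerical
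comparison of the two normalizations. Our examples concern the undamped
fixed-point iteration with nonnegative forms. They do not limit signed forms,
damped steps or the Perron--Newton method of \cite{BMP}.

\end{document}
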